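# Runtime Analysis of Non-Elitist Evolutionary NAS for Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary neural architecture search (ENAS) is often run with non-elitist selection. For the classification benchmark MCC with $M$ classes and size parameter $r$, Lv et al. (2025) proved that the elitist (1+1)-ENAS algorithm needs $O(rM\ln(rM))$ expected fitness evaluations. We determine how much of this guarantee survives under comma selection. For (1,λ)-ENAS with their one-bit local mutation and initial block counts uniform in $[1..r]$, we prove that the expected number of generations is
$$\Theta\Big(M\big(r+(M/\ln M)^{2/\lambda}\big)\Big),$$
uniformly in all $M,r,\lambda\ge2$. The best choice of $\lambda$ therefore costs $\Theta(rM\ln(rM)/\ln r)$ evaluations. Two offspring already give polynomial runtime, whereas OneMax requires logarithmically many. This difference depends on the architecture being free to grow: for constant $r$ and $\lambda$, any constant cap of at least $r$ on the block counts makes the runtime exponential in $M$.

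## 1. Introduction

ENAS uses evolutionary algorithms (EAs) to design neural architectures. Its runtime analysis began with a binary classification problem (Lv et al., 2024). Lv et al. (2025) then introduced the multiclass benchmark MCC and a search space of cells and blocks. They proved the upper bound $O(rM\ln(rM))$ for (1+1)-ENAS, recommended one-bit mutation, and proposed MCC as the counterpart of OneMax for ENAS.

Their analysis depends on elitism, since it requires that the fitness never decreases. Practical methods such as regularized evolution (Real et al., 2019) can discard their best architecture, and Lv et al. (2025) leave other selection mechanisms for future work. The basic non-elitist mechanism in EA theory is comma selection, where the best of $\lambda$ offspring replaces the parent unconditionally.

On bit strings of length $n$, comma selection has a logarithmic threshold (Jägersküpper & Storch, 2007). Rowe & Sudholt (2014) showed that the (1,λ)-EA solves OneMax efficiently for $\lambda\ge\log_{e/(e-1)}n$. If $\lambda$ is smaller by a factor $1-\varepsilon$, it needs time $\exp(\Omega(n^{\varepsilon/2}))$ on every function with a unique optimum. Antipov et al. (2019) study the threshold for parent populations.

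These results do not determine the runtime on MCC, which has infinitely many optima because surplus blocks cost nothing. That redundancy can protect a solution against mutation is an old idea in genetic programming (Nordin & Banzhaf, 1995), related to mutational robustness in biology (van Nimwegen et al., 1999). We quantify this effect on MCC up to constant factors. All our results concern one-bit outer-level mutation with local inner-level mutation, and the lower bounds use initial block counts uniform in $[1..r]$. Our contributions are as follows.

1) We prove matching upper and lower bounds of order $M(r+(M/\ln M)^{2/\lambda})$ on the expected number of generations of (1,λ)-ENAS, for all $M,r,\lambda\ge2$ (**Theorems 4.1 and 4.2**). For fixed $r$, the threshold known from OneMax is replaced by the exponent $1+2/\lambda$.

2) We deduce that a suitable $\lambda$ improves on the order $rM\ln(rM)$ by a factor $\Theta(\ln r)$, and that no $\lambda\ge2$ does better (**Corollary 4.3**).

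3) We show that, for constant $r$ and $\lambda$, a constant cap on the block counts makes the runtime exponential (**Theorem 4.4**).

## 2. Preliminaries

This section recalls the search space and introduces the algorithm. We write $y^+=\max\{y,0\}$. Constants in asymptotic notation are absolute unless stated otherwise.

### 2.1. Considered Neural Architectures

An architecture for $M$ classes has $n=M-1$ cells. Each cell is a triple $x=(a,b,c)$ of non-negative integers, which count its A-type, B-type and C-type blocks. These blocks form decision regions shaped as segments, sectors and triangles, respectively. We denote the unit vectors by $e_A,e_B,e_C$.

### 2.2. ENAS Algorithm

We use the one-bit local mutation of Lv et al. (2025).

**Definition 2.1 (Mutation).** Choose a cell uniformly at random and add to it a *move* $v$, drawn with probability $q(v)$. Each addition $e_V$ and each deletion $-e_V$ has probability $1/9$. Each modification $e_V-e_W$, $V\ne W$, has probability $1/18$. A move that would make a count negative is *illegal*, and it produces a copy of the parent.

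The (1,λ)-ENAS algorithm has the following steps.

1. Sample all block counts independently and uniformly from $[1..r]$. This is the setting $s=r$ of the lower bounds in Lv et al. (2025).
2. Generate $\lambda$ offspring by independent mutations of the parent.
3. Replace the parent by a fittest offspring, breaking ties uniformly at random.
4. Repeat Steps 2 and 3.

Let $T$ be the number of generations until the parent is optimal. These generations cost $\lambda T$ evaluations. In the analysis, the process continues after generation $T$.

## 3. The Multiclass Classification Problem

This section states the fitness function, partitions the cells by their margins, and describes the effect of selection.

### 3.1. Fitness Function

MCC divides the unit disc into $2rM$ equal sectors, each consisting of a triangle and a segment. Each class occupies $r$ sectors, $r$ further triangles and $r$ further segments. We take the formula of Lv et al. (2025, Lemma 3.2) as the definition of fitness. Up to a positive factor and an additive constant, it is the sum over all cells of
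$$f=\mathrm{Ar_{tri}}\cdot I+\mathrm{Ar_{seg}}\cdot(J-\epsilon),$$
where
$$I=\min\{2r,b+c\},\qquad J=\min\{2r,a+r,a+b\}.$$
Here $\epsilon=(\min\{b-r,r-c\})^+$ in the last cell, and $\epsilon=0$ in the others. The expression for $J$ equals the original one, as the cases $b\ge r$ and $b<r$ show. The areas of a triangle and a segment satisfy $\mathrm{Ar_{tri}}>2\mathrm{Ar_{seg}}>0$, because the sector angle is at most $\pi/4$.

A legal move is *improving*, *neutral* or *worsening* according to its effect on $f$.

### 3.2. Partition of the Cells

The *deficit* of a cell is $d=3(2r-I)+(2r-J)+\epsilon\in[0..9r]$. An architecture is optimal exactly when all deficits vanish. Let $c_*=r$ in the last cell and $c_*=0$ otherwise, and put
$$u_1=a-r,\quad u_2=a+b-2r,\quad u_3=b+c-2r,\quad u_4=c-c_*,\quad u_5=b.$$
The *margin* $u$ is $\min\{u_1,u_2,u_3,u_4\}$ in the last cell and $\min\{u_1,u_2,u_3\}$ in the others. A cell is *deficient* if $u<0$ and *exposed* if $u\le0$. Let $K$ and $S$ be the numbers of deficient and exposed cells.

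**Lemma 3.1.** *The following statements hold in every cell.*

*(i) A legal move changes $d$ by at most 5, and the changes of $f$ and $-d$ have the same sign.*

*(ii) No addition is worsening.*

*(iii) We have $d\ge-u_i$ for all $i$, and $d=0$ exactly when $u\ge0$.*

*(iv) A deficient cell has an improving addition. A cell with $u=0$ has a deletion that makes it deficient.*

*(v) Only deficient cells have improving moves, only exposed cells have worsening moves, and only neutral moves change $u^+$.*

*Proof.* A move changes each of $I,J,\epsilon,u_i$ by at most 1. This gives (i). An addition lowers neither $I$ nor $J$. It raises $\epsilon$ only if it adds a B-type block while $b+c<2r$, and then it raises $I$. This gives (ii).

Part (iii) follows from the definitions and the identity $\min\{b-r,r-c\}=r-c-(2r-I)$. For (iv), add an A-type block if $u_1<0$ or $u_2<0$, and a C-type block otherwise. If $u=0$, delete a block counted by a $u_i$ that attains the margin. Finally, an improving move starts at $u\le-1$ and a worsening move ends at $u\le-1$, which gives (v). ∎

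### 3.3. Selection Pressure

Fix a parent, and let $\Delta$ be the fitness change of one offspring. Put $P_+=\Pr(\Delta>0)$ and $P_-=\Pr(\Delta<0)$. Lemma 3.1 gives
$$\frac K{9n}\le P_+\le\frac Kn,\qquad \frac{S-K}{9n}\le P_-\le\frac Sn,\qquad P_\pm\le\frac23.\tag{1}$$
Define the non-decreasing function
$$\rho(\delta)=\sum_{j=0}^{\lambda-1}\Pr(\Delta<\delta)^j\Pr(\Delta\le\delta)^{\lambda-1-j},\qquad \rho_0=\rho(0).$$
Set $\rho_m(v)=\rho(\delta)$ if $v$ is legal in cell $m$ and changes the fitness by $\delta$. Set $\rho_m(v)=0$ if $v$ is illegal. One generation then applies $v$ to cell $m$ with probability $q(v)\rho_m(v)/n$.

We have $\mathbb E[\rho(\Delta);\Delta\le\delta]=\Pr(\Delta\le\delta)^\lambda$. In particular, $1=\mathbb E\rho(\Delta)\ge\rho_0/3$. With (1), we obtain
$$(1-P_+)^{\lambda-1}\le\rho_0\le3,\qquad \rho(\delta)\ge\lambda\Big(1-\frac{\lambda K}n\Big)\ \ (\delta>0),\qquad \rho(\delta)\le\frac{\lambda S}n\ \ (\delta<0).\tag{2}$$
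Lemma 3.1(ii) gives $\rho_m(-e_V)\le\rho_0\le\rho_m(e_V)$, and
$$\rho_m(v)\le\rho_m(e_V)\text{ if }v\text{ raises count }V,\qquad \rho_m(v)\ge\rho_m(-e_V)\text{ if }v\text{ lowers it}.\tag{3}$$
We measure the selection pressure by
$$D^m_V=\rho_m(e_V)-\rho_m(-e_V)\ge0,\qquad D^m=\sum_VD_V^m,\qquad D=\frac1n\sum_mD^m.$$
An architecture is *calm* if $S/n\le10^{-4}$ and $\lambda K/n\le1/2$.

**Lemma 3.2.** *We have $S/n+\min\{1,\lambda K/n\}=O(D)$. In particular, $D=\Omega(1)$ if the architecture is not calm.*

*Proof.* The moves that raise a given count have total probability $2/9$, as do those that lower it. Hence (3) gives $\mathbb E|\rho(\Delta)-\rho_0|\le2D/9$. Let $G$ be the event $\{\Delta<0\}$ or $\{\Delta\le0\}$, and let $p=\Pr(G)$. Then
$$p-p^\lambda=\mathbb E\big[(\rho(\Delta)-\rho_0)(p-\mathbf 1_G)\big]\le2D/9.$$
By (1), the left side is at least $(S-K)/(27n)$ for the first event, and at least $(1-e^{-\lambda K/(18n)})/3$ for the second. Adding these bounds proves the lemma. ∎

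## 4. Runtime Analysis

Theorems 4.1 and 4.2 give matching bounds on $\mathbb E[T]$. The parameters may depend on one another arbitrarily.

**Theorem 4.1 (Upper bound).** *For all $M,r,\lambda\ge2$ and every initial architecture, (1,λ)-ENAS solves MCC with $\mathbb E[T]=O\big(M(r+(M/\ln M)^{2/\lambda})\big)$.*

**Theorem 4.2 (Lower bound).** *For all $M,r,\lambda\ge2$ and initial counts uniform in $[1..r]$, (1,λ)-ENAS needs $\mathbb E[T]=\Omega\big(M(r+(M/\ln M)^{2/\lambda})\big)$ to solve MCC.*

**Corollary 4.3.** *With this initialization, $\min_{\lambda\ge2}\lambda\mathbb E[T]=\Theta(rM\ln(rM)/\ln r)$.*

*Proof.* Put $Q=\ln(M/\ln M)=\Theta(\ln M)$. We must minimize $\lambda r+\lambda e^{2Q/\lambda}$. The choice $\lambda=2\lceil Q/\ln r\rceil$ gives $O(r(1+Q/\ln r))$. If $\lambda\ge Q/\ln r$, the first term has at least this order. Otherwise $y=Q/\lambda>\ln r$, and the second term is $Qe^{2y}/y\ge rQ$. ∎

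For growing $r$, this cost can fall below the bound $\Omega(rM\ln M)$ that Lv et al. (2025) state for (1+1)-ENAS. We do not infer that comma selection beats elitism. The estimate of $P(G)$ in their Appendix C.1 needs $(1-1/(M-1))^t=\Omega(r/M)$, whereas their choice of $t$ makes this quantity about $M^{-r}$. We do not use that bound.

**Theorem 4.4 (Capped architectures).** *Fix constants $r,\lambda\ge2$ and $n_{\max}\ge r$, and also declare illegal every move that raises a count above $n_{\max}$. With initial counts uniform in $[1..r]$, (1,λ)-ENAS then needs $\mathbb E[T]\ge2^{\Omega(M)}$, where the implicit constant depends on $r,\lambda,n_{\max}$.*

We first outline why the exponent $1+2/\lambda$ appears. Once a cell has enough blocks, its counts diffuse. After $n\tau$ generations of diffusion, a fraction of about $\tau^{-1/2}$ of the cells is exposed. Fitness is lost only if all $\lambda$ offspring are worse, so roughly $n\tau^{-\lambda/2}$ cells are deficient. Fluctuations remove all of them once this number is a small multiple of $\ln n$, which happens at $\tau\approx(n/\ln n)^{2/\lambda}$. The main difficulty is that selection couples the cells, and that modifications couple the three counts within a cell.

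### 4.1. Upper Bound

Let generations occur at the points of a Poisson process of rate $n$. Cell $m$ then makes move $v$ at rate $q(v)\rho_m(v)$, and $\mathbb E[T]$ is $n$ times the expected hitting time of the optimum. Let $\mathcal L$ be the generator. All functions below are bounded, so Dynkin's formula applies.

We use two distance functions. The first controls the total selection pressure. It resembles the Lyapunov functions used for obliquely reflected diffusions (Dupuis & Williams, 1994), and is constructed in **Appendix A.1**.

**Lemma 4.5.** *For every $L\ge540$ there is a function $\Psi_L$ with*
$$0\le\Psi_L\le29\Big(L+\frac1n\sum_md_m\Big),\qquad \mathcal L\Psi_L\le-\frac D{36}+\frac{45}L.$$

The second is $Y=\sum_m(2^{d_m}-1)$. Such exponential potentials were used for integer-valued OneMax by Doerr et al. (2016) and Harder et al. (2023).

**Lemma 4.6.** *We always have $\mathcal LY\le186Y+31n(S/n)^\lambda$. In calm states, $\mathcal LY\le-\lambda Y/50+31n(S/n)^\lambda$.*

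*Proof.* Worsening moves have total rate $nP_-^\lambda$. In a cell with $d=0$, such a move adds at most 31 to $Y$. A cell with $d\ge1$ worsens at rate at most 3, and this adds at most $31\cdot2^d\le62(2^d-1)$. The first bound follows.

In a calm state, (2) shows that a deficient cell worsens at rate at most $10^{-4}\lambda$ and improves at rate at least $\lambda/18$. Its contribution is at most $\lambda2^d(0.0031-1/36)\le-\lambda2^d/50$. ∎

*Proof of Theorem 4.1.* We analyze two phases.

- Phase 1 starts anywhere and ends when $Y\le n$. We show that its expected duration is $O(r)$.
- Phase 2 starts with $Y\le n$ and lasts for time $O((M/\ln M)^{2/\lambda})$. We show that it finds an optimum with probability $\Omega(1)$.

Repeating the phases until success then proves the theorem.

**Phase 1.** Concavity gives $\mathcal L\ln(1+Y/n)\le\mathcal LY/(n+Y)$. For $Y>n$, Lemma 4.6 bounds this by $-1/100$ in calm states and by 186 otherwise. By Lemma 3.2, it is therefore at most $-1/100+C_1D$ for a constant $C_1$.

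Choose $L$ to be a large constant. By Lemma 4.5, the function $\ln(1+Y/n)+36C_1\Psi_L$ has drift at most $-1/200$ while $Y>n$. It is non-negative and always $O(r)$. Hence the phase has expected duration $O(r)$.

**Phase 2.** The total deficit is now at most $n$, and each generation improves a non-optimal parent with probability at least $1/(9n)$. This settles bounded $n$. Otherwise put
$$k=\min\{\lambda,\lceil\ln n\rceil\},\qquad L=\alpha(n/\ln n)^{1/k},$$
where $\alpha$ is a large constant and $n$ is large in terms of $\alpha$. The phase lasts for time $L^2\le e^2\alpha^2(n/\ln n)^{2/\lambda}$. The constants in the following steps do not depend on $\alpha$. We write $\langle\cdot\rangle$ for the expectation at a uniformly random time of the phase.

*Step 1: few cells are near exposure on average.* Initially $\Psi_L\le29(L+1)$, so Lemma 4.5 gives $\langle D\rangle=O(1/L)$. Define
$$z=\frac1L+\frac1n\sum_m2^{-u_m^+},\qquad\text{so that } S/n\le z\le2.$$
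Consider a cell that is not exposed and has no zero count. All its moves are legal and neutral. A form $u_i$ that attains its margin moves up and down at equal rates of at least $2\rho_0/9$, and $u^+\le u_i$ after any move. Thus $\mathcal L2^{-u^+}\ge\rho_02^{-u^+}/9$.

In any other cell, the same inequality holds after subtracting $\rho_0$ on the right, by Lemma 3.1(v). A cell with a zero count has $D^m\ge\rho_0$. Summing over the cells gives
$$\mathcal Lz\ge\rho_0(z-1/L)/9-D-3S/n.$$
In calm states $\rho_0\ge1/2$ by (2). Lemma 3.2 therefore yields $\mathcal Lz\ge(z-1/L)/18-O(D)$ in all states. Since $\langle\mathcal Lz\rangle\le2/L^2$, we conclude that $\langle z\rangle=O(1/L)$.

*Step 2: $z$ cannot grow quickly.* Cell $m$ raises $z$ at rate at most 3, each time by at most $\eta_m=2^{-u_m^+}/n$. For $1\le j\le\lceil\ln n\rceil$ we have $j\eta_m/z\le jL/n\le1$. Hence $(z+\eta_m)^j-z^j\le2j\eta_mz^{j-1}$, and
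$$\mathcal Lz^j\le6jz^j.\tag{4}$$

*Step 3: the deficits are often small.* Put $Z=nz^k\ge n(S/n)^\lambda$. By concavity, Lemmas 3.2 and 4.6, and (4),
$$\frac1k\mathcal L\ln(Y+Z)\le-\frac1{50}+O\Big(\frac Z{Y+Z}+D\Big).$$
The quantity $Y+Z$ is initially at most $n3^k$ and is always at least $nL^{-k}$. The average of the left side is thus at least $-\ln(3L)/L^2$. For large $\alpha$, it follows that $\langle Z/(Y+Z)\rangle\ge4\gamma$ for an absolute constant $\gamma>0$. At a random time, $Y\le Z/\gamma$ therefore holds with probability at least $3\gamma$.

Call a state *promising* if it is calm, $z\le C_2/L$ and $Y\le Z/\gamma$. By Step 1 and Markov's inequality, for large $C_2$ and $\alpha$ the phase spends expected time at least $2\gamma L^2$ in promising states.

*Step 4: finishing from a promising state.* Let $j=\lceil\ln n\rceil$. By (4), $e^{-6jt}z_t^j$ is a supermartingale. Hence $z$ exceeds $e^7C_2/L$ during the next time unit with probability at most $e^{-j}\le1/n$.

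Consider the process until this happens or a worsening move occurs. Until then, worsening moves have total rate at most
$$y:=n(e^7C_2/L)^k=(e^7C_2/\alpha)^k\ln n.$$
Also, $K$ does not increase, so by (2) every deficient cell improves at rate at least $1/9$. We can thus generate the worsening moves by thinning a Poisson clock of rate $y$. We can also give each deficient cell an independent clock of rate $1/9$, whose rings improve it for as long as it remains deficient.

Consider the event that, within one time unit, the first clock is silent and the clock of each deficient cell $m$ rings at least $d_m$ times. Since $Y\le y/\gamma$, its probability is at least
$$e^{-y}\prod_{m:\,d_m>0}\frac{e^{-1/9}9^{-d_m}}{d_m!}\ge e^{-y-O(Y)}\ge e^{-C_3y}.$$
For large $\alpha$ we have $C_3(e^7C_2/\alpha)^k\le1/(2k)$ for all $k\ge2$. An optimum is therefore reached within one time unit with probability at least $n^{-1/(2k)}-1/n\ge1/L$.

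Make such an attempt whenever the state is promising and no attempt is running. This shows that the expected time spent in promising states before the first optimum is at most $L$. If $p$ is the success probability of the phase, Step 3 gives $2\gamma L^2\le L+pL^2$. Hence $p\ge\gamma$ for large $\alpha$. ∎

### 4.2. Lower Bounds

For the lower bounds, many cells must be exposed at every time, and averages no longer suffice. We handle the dependence between cells by letting an adversary control the selection that acts on one cell.

Let generations now occur at the state-dependent rate $n/\rho_0\ge n/3$. Cell $m$ makes move $v$ at rate $q(v)\rho_m(v)/\rho_0$, so each neutral move has rate exactly $q(v)$.

**Definition 4.7 (Controlled cell).** Consider a cell other than the last, in state $x$. A vector $\sigma$ indexed by the moves, with entries in $[0,\lambda3^\lambda]$, is *admissible at $x$* if

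- $\sigma(v)=0$ for illegal $v$, and
- $\sigma(v)=\phi(f(x+v)-f(x))$ for legal $v$, for some non-decreasing $\phi$ with $\phi(0)=1$.

A *controlled cell* is a time-inhomogeneous Markov chain with rates $q(v)\sigma_{t,x}(v)$, where each $\sigma_{t,x}$ is admissible at $x$.

By (1) and (2), the vector $\rho_m/\rho_0$ is admissible for $m<n$. The next lemma is proved in **Appendix A.2**.

**Lemma 4.8.** *There is an absolute constant $\beta_0>0$ such that every controlled cell started uniformly in $[1..r]^3$ is exposed at each time $\tau\ge0$ with probability at least $\beta_0/\sqrt{\max\{1,\tau\}}$.*

**Lemma 4.9.** *Let $n\ge2$ and $\tau\ge1$. Suppose that every controlled cell started uniformly in $[1..r]^3$ is exposed with probability at least $\beta$ at each time in $[0,\tau]$. If an integer $k\ge1$ satisfies $(\beta/300)^\lambda\ge2\lambda k/n$, then $\Pr(T\le n\tau/6)=O(n\tau2^{-k})$.*

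*Proof.* The assumption implies $k\le\beta n/1200$. Fix $t_0\le\tau$, and solve the dynamic programming equation
$$\partial_t\varphi_t(x)+\min_\sigma\sum_vq(v)\sigma(v)\big(\varphi_t(x+v)-\varphi_t(x)\big)=0,\qquad \varphi_{t_0}=\mathbf 1_{\{u\le0\}},$$
where $\sigma$ ranges over the polytope of vectors admissible at $x$. This is an ordinary differential equation in $\ell^\infty$ with a Lipschitz right side, so it has a unique solution. Choosing the first minimizing vertex in a fixed order defines a controlled cell along which $\varphi_t$ is a martingale. Hence $0\le\varphi_t\le1$, and $\varphi_0$ has mean at least $\beta$ under the initialization.

In the actual algorithm, each factor of $\prod_{m<n}(1-\varphi_t(x^m_t)/2)$ has non-positive drift. No two cells jump simultaneously, so the product is a supermartingale. Since the initial cells are independent,
$$\mathbb E\,2^{-S_{t_0}}\le(1-\beta/2)^{n-1}\le2^{-\beta n/4}.$$
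Thus $\Pr(S_{t_0}<\beta n/8)\le2^{-\beta n/8}$.

Apply this bound at all multiples of $1/n$ in $[0,\tau]$. Only neutral moves lower $S$, and their number in an interval of length $1/n$ is dominated by a Poisson variable of mean 1. Except with probability $O(n\tau2^{-k})$, we therefore have $S\ge\beta n/16$ throughout $[0,\tau]$.

Suppose that $S\ge\beta n/16$ and $K<k$. Then at least $\beta n/32$ cells have $u=0$. A generation raises $K$ if every offspring makes one of these cells deficient, which has probability at least $(\beta/288)^\lambda\ge2\lambda k/n$. It lowers $K$ with probability at most $\lambda k/n$. As $K$ changes by at most 1, the process $2^{-K}$ is a supermartingale in these states. From $K=k-1$, the probability of reaching $K=0$ without leaving them is thus at most $2^{1-k}$. We take a union bound over the first $n\tau/6$ generations.

It remains to check that $K\ge k$ initially and that these generations occur by time $\tau$. Each initial cell is deficient with probability at least $1/2$, and generations occur at rate at least $n/3$. By Chernoff bounds, both statements hold except with probability $O(2^{-k})$. ∎

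*Proof of Theorem 4.2.* The sum of $(r-a)^+$ over all cells has initial mean $n(r-1)/2$. It falls by at most 1 per generation and vanishes at an optimum. Hence $\mathbb E[T]=\Omega(rM)$, which suffices if $n$ is bounded.

For large $n$, put
$$k=\lceil3\log_2n\rceil,\qquad\beta=300(2\lambda k/n)^{1/\lambda},\qquad\tau=(\beta_0/\beta)^2=\Theta\big((n/\ln n)^{2/\lambda}\big).$$
If $\tau<1$, the bound $\Omega(rM)$ again suffices. Otherwise Lemmas 4.8 and 4.9 give $\Pr(T\le n\tau/6)=O(1/n)$, so $\mathbb E[T]=\Omega(n\tau)$. ∎

The proof of Theorem 4.4 applies Lemma 4.9 with a constant $\beta$. It is given in **Appendix A.3**.

## 5. Conclusion

We determined the expected runtime of (1,λ)-ENAS with one-bit local mutation on MCC, up to absolute constants, for all $M,r,\lambda\ge2$ and initial counts uniform in $[1..r]$. Surplus blocks can take the place of elitism, at a cost governed by $(M/\ln M)^{2/\lambda}$. Under comma selection, MCC therefore behaves differently from OneMax. Bit-wise mutation, global inner-level mutation and aging populations are not covered by our proofs.

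## A. Proofs

### A.1. Proof of Lemma 4.5

Let $h(y)=L-y$ for $y\le0$ and $h(y)=Le^{-y/L}$ for $y\ge0$. Let $\Psi_L$ be the average over all cells of
$$\psi=6h(u_1)+8h(u_2)+8h(u_3)+6h(u_4)+h(u_5).$$
Lemma 3.1(iii) gives $0\le\psi\le29(L+d)$.

Fix a cell $m$ and put $\theta_i=-h'(u_i)\in(0,1]$. The vector $w=-\nabla\psi$ has coordinates
$$w_A=6\theta_1+8\theta_2,\qquad w_B=8\theta_2+8\theta_3+\theta_5,\qquad w_C=8\theta_3+6\theta_4.$$
Let $g=\sum_vq(v)\rho_m(v)v$ be the drift of the cell. By (3), its total jump rate is at most $3+D^m$. Since $h'$ is $1/L$-Lipschitz,
$$\mathcal L\psi\le-w\cdot g+15(3+D^m)/L.\tag{5}$$
Put $\Gamma_{VW}=\rho_m(e_V-e_W)-\rho_m(e_W-e_V)$. Then $\Gamma_{VW}=-\Gamma_{WV}$, and (3) gives $\Gamma_{VW}\le D_V^m$. Consequently,
$$18\,w\cdot g=2\sum_Vw_VD_V^m+\sum_{\{V,W\}}(w_V-w_W)\Gamma_{VW}\ge\sum_V\kappa_VD^m_V,$$
where $\kappa_V=2w_V-\sum_{W\ne V}(w_W-w_V)^+$.

We claim that $\kappa_V\ge1$ whenever $D_V^m>0$. If every $u_i$ that involves count $V$ is positive, then $\pm e_V$ are legal and neutral, so $D_V^m=0$. Only the following cases remain.

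- If $V=A$ and $\theta_1=1$, then $w_A\ge6$, $w_B-w_A\le3$ and $w_C-w_A\le8$.
- If $V=A$ and $\theta_2=1$, then $w_A\ge8$, $w_B-w_A\le9$ and $w_C-w_A\le6$.
- The cases $V=C$ with $\theta_4=1$ or $\theta_3=1$ are symmetric to these two.
- If $V=B$ and $\theta_2=1$ or $\theta_3=1$, then $w_B\ge8$, and both $w_A-w_B$ and $w_C-w_B$ are at most 6.
- If $V=B$ and $b=0$, then $\theta_5=1$, $\theta_1\le\theta_2$ and $\theta_4\le\theta_3$. Hence $\kappa_B\ge2w_B-6\theta_2-6\theta_3\ge2$.

In each case $\kappa_V\ge1$, so $w\cdot g\ge D^m/18$. Substituting into (5), using $L\ge540$ and averaging over the cells proves the lemma. ∎

### A.2. Proof of Lemma 4.8

The idea is to compare $a-r$ with a reflected random walk, which is at zero at time $\tau$ with probability of order $\tau^{-1/2}$. The comparison can fail when $b<r$, because A-type blocks then substitute for missing B-type blocks. We avoid this by keeping $b>a$.

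**Drift of a controlled cell.** For admissible $\sigma$, let $g=\sum_vq(v)\sigma(v)v$. The following statements hold.

(a) We have $g_A+g_B+g_C\ge0$.

(b) If $c\ge1$, then $g_B\ge g_C$.

(c) If $a\ge1$, and either $a>r$ or $b+c<2r$, then $g_B\ge g_A$.

(d) If $e_A$ is neutral, then $a$ increases at rate at most $2/9$. If $-e_A$ is neutral, then $a$ decreases at rate at least $2/9$.

Statements (a) and (d) follow from Lemma 3.1(ii), as in (3). For (b) and (c), let $W=C$ or $W=A$, respectively. Pair each move $v$ having $v_B>v_W$ with the move $v'$ obtained by exchanging these two coordinates. It suffices to show that $\sigma(v)\ge\sigma(v')$. If $v'$ is legal, then so is $v$, and $x+v$ arises from $x+v'$ by turning one or two W-type blocks into B-type blocks. This conversion does not lower $f$:

- For $W=C$, it preserves $I$ and does not lower $J$.
- For $W=A$ and $a>r$, it preserves $J$ and does not lower $I$.
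- For $W=A$ and $b+c<2r$, it raises $I$, since $v'$ does not raise $b+c$. It lowers $J$ by at most 2.

**Fluctuations.** On a given time interval, write
$$\Xi_t=x_t-x_0-\int_0^tg_{t'}\,dt',\qquad\omega=\sup_{t,t'}\|\Xi_t-\Xi_{t'}\|_1.$$
Non-improving jumps have total rate at most 1. By Lemma 3.1(i), the number of improving jumps is at most $9r$ plus five times the number of other jumps.

We also use a pathwise *last-exit bound*. Let $\xi$ be a linear form in the counts with coefficients in $\{0,\pm1\}$. If $\xi_0\ge y$, and $\xi$ has non-negative drift whenever $\xi<y$, then $\xi\ge y-\omega$ throughout. This follows by considering the last jump from $[y,\infty)$ to below $y$.

Call $b-\max\{a,c\}$ the *lead* of the cell.

**Lemma A.1.** *For each $\eta\ge0$ there are constants $C_\eta,\gamma_\eta>0$ with the following property. If $\tau\ge1$ and a controlled cell starts with $a\le r+\eta\sqrt\tau$ and lead $\ell\ge C_\eta\sqrt{r+\tau}$, then $\Pr(a_\tau\le r)\ge\gamma_\eta/\sqrt\tau$.*

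*Proof.* Implicit constants in this proof may depend on $\eta$.

*Step 1: if $\omega\le\ell/20$ on $[0,\tau]$, then $b>a$ throughout.* Consider the path up to the first time at which $b\le a$. By (a), $a+b+c\ge\ell-\omega$. Before that time, $c=0$ thus implies $b-c\ge0.4\ell$. By (b) and the last-exit bound, $b-c\ge0.3\ell$.

By (c), $b-a$ can have negative drift only in two cases. If $a=0$, then $b-a\ge0.3\ell$. If $a\le r$ and $b+c\ge2r$, then $b-a\ge(b-c)/2\ge0.15\ell$. The last-exit bound gives $b-a\ge0.1\ell>0$, so no such first time exists.

*Step 2: comparison with a reflected walk.* Let $R$ start at $(a_0-r)^+$ and jump up and down at rate $2/9$ each, with downward jumps suppressed at 0. If $b>a\ge r$, then $e_A$ is neutral. If $b>a>r$, then $-e_A$ is neutral as well.

By (d), we can form a joint Markov chain as follows. In states with $b>a\ge r$, each increase of $a$ comes with an increase of $R$. In states with $b>a>r$, each decrease of $R$ comes with a decrease of $a$. All remaining jumps are made separately. Then $a-r\le R$ for as long as $b>a$ has held.

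The kernel of $R$ is $p_t(i,j)=\bar p_t(i-j)+\bar p_t(i+j+1)$, where $\bar p_t$ is the kernel of the same walk on $\mathbb Z$. Unimodality of $\bar p_t$ and the local central limit theorem give three facts:

- $p_t(i,0)$ is non-increasing in $i$;
- $p_t(i,j)=O(t^{-1/2})$ uniformly in $i$ and $j$;
- $p_\tau(R_0,0)=\Omega(\tau^{-1/2})$.

*Step 3: conditioning on $R_\tau=0$.* This is a Doob transform of the joint chain. At time $t$, it multiplies the rate of each transition that takes $R$ from $i$ to $j$ by $p_{\tau-t}(j,0)/p_{\tau-t}(i,0)$. Under the conditioned law, the expected time integral of the total absolute change in rates is
$$\frac{2/9}{p_\tau(R_0,0)}\int_0^\tau\sum_{i\ge0}p_t(R_0,i)\sum_{\substack{j\ge0\\|j-i|=1}}\big|p_{\tau-t}(j,0)-p_{\tau-t}(i,0)\big|\,dt.$$
Bounding $p_t(R_0,i)$ uniformly and telescoping the differences shows that this is at most
$$O(\sqrt\tau)\int_0^\tau\frac{dt}{\sqrt{t(\tau-t)}}=O(\sqrt\tau).$$

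We keep the original drift $g$ in the definition of $\Xi$. Under the conditioned law, $\Xi$ is then a martingale plus a process of expected total variation $O(\sqrt\tau)$. The cell makes at most $\tau+O(\sqrt\tau)$ non-improving jumps in expectation, and hence $O(r+\tau)$ jumps in all. Doob's $L^2$ inequality yields $\mathbb E[\omega\mid R_\tau=0]=O(\sqrt{r+\tau})$.

For large $C_\eta$, we therefore have $\omega\le\ell/20$ with conditional probability at least $1/2$. On this event, Steps 1 and 2 give $a_\tau\le r$. Thus $\Pr(a_\tau\le r)\ge p_\tau(R_0,0)/2$. ∎

*Proof of Lemma 4.8.* Let $C_0$ be the constant of Lemma A.1 for $\eta=0$. We distinguish three cases.

*Case 1: $\tau\le2$.* The initial cell is exposed. It stays exposed if no neutral move occurs, which has probability at least $e^{-2}$.

*Case 2: $\tau>2$ and $r/4\ge C_0\sqrt{r+\tau}$.* With probability at least $1/64$, the initial $b$ is among the $\lceil r/4\rceil$ largest values and $a,c$ are among the $\lceil r/4\rceil$ smallest. The lead is then at least $(r-1)/2\ge r/4$, and Lemma A.1 applies.

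*Case 3: $\tau>2$ and $r/4<C_0\sqrt{r+\tau}$.* Here $r=O(\sqrt\tau)$. We create a lead during $[0,\tau/2]$ by a change of measure. Under a new law $\Pr'$, let an independent Poisson process $N$ of rate $\nu/\sqrt\tau$ add extra B-type blocks, where $\nu$ is a large constant.

Subtract $N_te_B$ in the definition of $\Xi_t$, so that $\Xi$ is a martingale under $\Pr'$. The last-exit bound now applies to linear forms in $x_t-N_te_B$. Extra blocks never raise the deficit, so $\mathbb E'\omega=O(\sqrt\tau)$ with a constant independent of $\nu$. With $\Pr'$-probability at least $1/2$, we thus have both $\omega=O(\sqrt\tau)$ and $N_{\tau/2}\ge\nu\sqrt\tau/4$.

By (d), $g_A\le0$ when $a>2r$, so the last-exit bound gives $a\le2r+\omega$. By (a), $a+b+c\ge N-\omega$. Whenever $c=0$, it follows that $b-c-N\ge-2r-2\omega$. By (b) and the last-exit bound, $b-c-N\ge-2r-3\omega$ throughout. At time $\tau/2$, we therefore have
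$$a\le r+\eta\sqrt{\tau/2},\qquad b-\max\{a,c\}\ge\nu\sqrt\tau/4-4r-4\omega,$$
for a constant $\eta$ independent of $\nu$. Fix $\nu$ so large that this lead is at least $C_\eta\sqrt{r+\tau/2}$.

The original rate of adding a B-type block is at least $1/9$. Hence the likelihood ratio of the path of the cell has second moment at most $\exp\big(9(\nu/\sqrt\tau)^2\cdot\tau/2\big)\le e^{5\nu^2}$ under the original law. By the Cauchy–Schwarz inequality, the state at time $\tau/2$ satisfies the hypotheses of Lemma A.1 with original probability at least $e^{-5\nu^2}/4$. Applying that lemma on $[\tau/2,\tau]$ completes the proof. ∎

### A.3. Proof of Theorem 4.4

The cap does not affect deletions, Lemma 3.1(v), or the bounds $3^{1-\lambda}\le\rho_0\le3$. Lemma 4.9 therefore holds with the same proof when controlled cells respect the cap.

Generate the neutral moves of a controlled cell by thinning independent clocks of rates $q(v)$. In any unit interval, with probability bounded below by a constant, the clock of $-e_A$ rings at least $n_{\max}$ times and the other clocks are silent. On this event, a cell that is not exposed loses A-type blocks until it is exposed. It then stays exposed, since neither $-e_A$ nor a non-neutral move can end its exposure.

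Together with Case 1 of Appendix A.2, this shows that the cell is exposed at every time with probability at least a constant $\beta>0$. Apply Lemma 4.9 with $k=\lfloor n(\beta/300)^\lambda/(2\lambda)\rfloor$ and $\tau=2^{k/2}$. It gives $T\ge2^{\Omega(M)}$ with probability $1-o(1)$. ∎
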